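# MULTILEVEL SPEEDY DISTRIBUTIONAL CONTROL IN NEARLY OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical distributional reinforcement learning needs about as many samples as value-based learning, but it processes every sample at each of its $N$ atoms. We show that this computational overhead can be avoided, even in control problems whose objective depends on the whole return distribution. Consider a Markov decision process with $n$ state-action pairs and effective horizon $\beta$, accessed through a generative model, and let $\epsilon\le1$. For any 1-Lipschitz utility of the return, an $\epsilon$-optimal policy and the optimal values are computed in time $\tilde{\mathcal O}(n\beta^3/\epsilon^2)$. Up to logarithms, this is the number of samples required for the expected return alone. For the conditional value at risk at level $\alpha$, the time is $\tilde{\mathcal O}(n\beta^3/(\alpha\epsilon^2))$, and a matching lower bound is proved. No assumption on action gaps, uniqueness of optimal policies, or densities is made. The algorithm applies a speedy update at all dyadic distances in time and between atoms, and it spends constant time on each sample.

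**Key words.** Distributional reinforcement learning, risk-sensitive control, conditional value at risk, multilevel Monte Carlo, PAC bounds, complexity analysis.

**AMS subject classifications.** 68Q25, 68Q32, 68T05, 90C40.

## 1. Introduction.

Distributional reinforcement learning [5] replaces the expected return by its distribution, often represented on $N$ atoms. Böck and Heitzinger [7] asked what this additional information costs. They carried Speedy Q-learning [1] over to categorical policy evaluation and found that the sample complexity is essentially unchanged. Minimax versions of this conclusion were later obtained in [19, 22]. Two limitations are pointed out in [7]: the running time is $N$ times the number of samples, and the analysis does not cover control.

For a fixed policy and a generative model, the first limitation can be avoided by simulating trajectories. It is more serious in control, when one optimises a property of the return distribution other than its mean. The best action then depends on the reward collected so far, and dynamic programming has to make a decision at every atom. The number of atoms grows polynomially with the horizon and the accuracy.

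This work shows that such problems can nevertheless be solved in the worst-case time needed for the expected return, up to logarithms. The result covers every Lipschitz utility and every nonincreasing discount sequence of finite horizon, as well as geometric discounting. For the conditional value at risk (CVaR), it determines the running time in all parameters, including the risk level. To the best of our knowledge, no running time matching the sample lower bound was known for either objective.

Section 2 defines the problems and reviews earlier work. Section 3 presents the algorithm and the results. The bound for utilities is proved in Section 4, the bound for risk measures in Section 5, and the lower bound in Section 6.

## 2. Background.

**2.1. Distributional Control.** Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and let $n:=|\mathcal X\times\mathcal A|$. Taking action $a$ in state $x$ produces a reward and a next state, $\omega=(r,x')\in[0,1]\times\mathcal X$, with an unknown joint law. We write $\mathbb E_{x,a}$ and $\operatorname{Var}_{x,a}$ for the mean and variance under this law. A *generative model* returns an independent sample for any requested pair $(x,a)$. Policies may be randomised and may depend on the history.

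Given weights $1\ge w_0\ge w_1\ge\dots\ge0$, the return is
$$Z:=\sum_{t\ge0}w_tR_t .$$
The main examples are $w_t=\mathbb 1\{t<H\}$ and $w_t=\gamma^t$. In the second case we put $\beta:=1/(1-\gamma)$.

The first objective is the *expected utility* with initial wealth $b$,
$$J^\pi(x,b):=\mathbb E^\pi_x[u(b+Z)],\qquad J^*:=\sup_\pi J^\pi .$$
The function $u$ is 1-Lipschitz. It need not be concave or monotone.

The second objective is the *optimised certainty equivalent* [6],
$$C^\pi(x):=\sup_{y\in\mathbb R}\big(y+\mathbb E_x^\pi[\varphi(Z-y)]\big),\qquad C^*:=\sup_\pi C^\pi. \tag{2.1}$$
Here $\varphi$ is concave, nondecreasing and $(1/\alpha)$-Lipschitz, with $\varphi(0)=0$ and $\varphi(z)\le z$. The choice $\varphi(z)=\min(z,0)/\alpha$ gives the CVaR at level $\alpha\in(0,1]$ [21]. Both objectives are applied to the total return, and not recursively at each step.

A call to the generative model, an evaluation of $u$ or $\varphi$, a table access, and an arithmetic operation (including rounding) each take unit time.

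**2.2. Dynamic Programming on Atoms.** Both problems become Markovian when the accumulated reward is added to the state [3, 4]. Distributional dynamic programming for such objectives is developed in [20]. In computations, the additional variable is restricted to a grid of atoms, and the Bellman update is evaluated at every atom; see, e.g., [18, 24].

Sample complexities for these objectives are studied in [8, 25]. For online learning with CVaR, Wang, Kallus and Sun [24] obtained the optimal dependence of the leading regret term on $\alpha$ under a density assumption, which Chen [9] removed.

A statistically efficient method need not be fast. Applying each sample at all atoms multiplies the sample complexity by $N$, or by $HN$ if this is done at each of $H$ stages. Aggregating the samples into a model leads instead to a planning cost of order $n|\mathcal X|HN$, even for deterministic rewards.

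**2.3. Speedy Updates and Complexities.** For the expected return, order $n\beta^3/\epsilon^2$ samples are necessary [2]. Sidford et al. [23] attained this bound in running time, up to logarithms, for $\epsilon<1$. Larger values of $\epsilon$ are treated in [10, 14].

Speedy Q-learning evaluates two consecutive iterates on the same sample and uses their difference to correct an old estimate. Differences on a common sample also underlie the variance reduction in [14, 23]. Chen, Lu and Zhang [10] arrange them dyadically across iterations. Telescoping over grids of increasing resolution is Heinrich's multilevel method for parametric integrals [13], and averaging over all translates of a dyadic grid is familiar from wavelet methods [11]. A different use of multilevel estimators in control appears in [17].

We combine these ideas with the total variance technique [2]. The main new ingredient is a total variance bound for differences between translated entries of the computed table (Lemma 4.4). It holds at every scale and for every policy.

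## 3. Multilevel Speedy Control (MSC).

We first treat finite horizons.

**ASSUMPTION 1.** *The weights satisfy $w_t=0$ for $t\ge H$, where $H$ is a power of two. Further, $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1)$.*

Rounding $H$ up to a power of two only affects constants. The algorithm takes a *normalised utility*, that is, a 1-Lipschitz function $u\colon[0,\infty)\to(-\infty,0]$ that vanishes on $[4H,\infty)$. Both objectives will be reduced to this case.

Let $\theta:=\epsilon/8$, and let $\zeta$ be the largest number of the form $2^{-j}$ with $\zeta\le\alpha\theta/H$. The set of atoms is $\mathcal Z:=\{0,\zeta,2\zeta,\dots\}$. There are $N:=4H/\zeta=:2^L$ atoms below $4H$. Weighted rewards are rounded to
$$\rho_t(r):=\zeta\lfloor w_tr/\zeta\rfloor .$$
With $C_0:=5\cdot10^6$, put
$$\iota:=\log\frac{2nHN(L+1)}{\delta},\qquad\lambda:=\frac{\theta}{C_0(L+1)},\qquad K:=\Big\lceil\frac{\iota\theta}{\lambda^2}\Big\rceil. \tag{3.1}$$

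A *cell* is a pair $g=(t,b)\in\mathbb N_0\times\mathcal Z$ consisting of a time and an atom. It is *interior* if $t<H$ and $b<4H$. The algorithm fills tables $V(x,g)$, $Q(x,a,g)$ and $U_\ell(x,a,g)$ on the interior cells. On every other cell, all these tables are defined to equal $u(b)$.

The target for a sample $\omega=(r,x')$ is
$$F(g;\omega):=V\big(x',t+1,b+\rho_t(r)\big).$$
If $g$ is not interior, then $F(g;\omega)=u(b)$.

Let $h_\ell:=2^\ell\zeta$, and define sets of at most four shifts by
$$\mathcal S_\ell:=\big\{(s,2s+c): s\in\{0,h_\ell\}\cap\mathbb N_0,\ c\in\{0,h_\ell\}\big\}\quad(\ell<L),\qquad\mathcal S_L:=\{(0,4H)\}.$$
The update at level $\ell$ uses $K$ fresh samples $\omega_1,\dots,\omega_K$ from $(x,a)$:
$$U_\ell(x,a,g):=\frac1{|\mathcal S_\ell|}\sum_{p\in\mathcal S_\ell}\Big(U_{\ell+1}(x,a,g+p)+\frac1K\sum_{k=1}^K\big(F(g;\omega_k)-F(g+p;\omega_k)\big)\Big). \tag{3.2}$$
As in Speedy Q-learning, an existing estimate is corrected by a difference of targets. For $\ell=L$ we have $U_{L+1}(x,a,g+p)=F(g+p;\cdot)=0$, so (3.2) is a plain sample mean.

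Finally, we set $Q:=\min(U_0,0)$ and
$$V(x,t,b):=\max_{a\in\mathcal A,\ y\in\mathcal Z}\big(Q(x,a,t,y)-|y-b|\big). \tag{3.3}$$
Only $y\le4H$ needs to be considered. After maximising over $a$, one ascending and one descending sweep over the atoms compute (3.3) and its maximisers for all $b$. Since $u$ is normalised and $Q\le0$, equation (3.3) also holds on the non-interior cells, with maximiser $y=b$.

**Algorithm 3.1** Multilevel Speedy Control

```
Input: normalised utility u, weights w, parameters α, ε, δ
for t = H−1, …, 0 do
    for ℓ = L, …, 0 do
        for all (x,a) and all atoms b < 4H do
            Draw K samples from (x,a)
            Compute U_ℓ(x,a,t,b) by (3.2)
        end for
    end for
    Q(·,·,t,·) ← min(U_0(·,·,t,·), 0)
    Compute V(·,t,·) by (3.3) and store the maximisers
end for
```

The *greedy policy* keeps an atom $b$ in memory. In state $x$ at time $t$, it looks up the maximiser $(a,y)$ of (3.3) and plays $a$. After observing the reward $r$, it replaces $b$ by $y+\rho_t(r)$. This is a deterministic policy for the original process, and each of its steps takes constant time.

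Algorithm 3.1 draws $nHN(L+1)K$ samples and performs $\mathcal O(1)$ operations per sample. Since $N\le64H^2/(\alpha\epsilon)$ and $K=\mathcal O(L^2\iota/\epsilon)$, its running time is $\mathcal O(T_\alpha)$, where
$$T_\alpha:=\frac{nH^3}{\alpha\epsilon^2}\,\log^3\frac{2H}{\alpha\epsilon}\,\log\frac{2nH}{\alpha\epsilon\delta}.$$

We can now state the main results.

**THEOREM 3.1.** *Let Assumption 1 hold and let $u\colon\mathbb R\to\mathbb R$ be 1-Lipschitz. In time $\mathcal O(T_1)$, MSC yields estimates $\hat J(x,b)$ and policies $\pi_{x,b}$ such that, with probability at least $1-\delta$,*
$$|\hat J(x,b)-J^*(x,b)|\le\epsilon\quad\text{and}\quad J^{\pi_{x,b}}(x,b)\ge J^*(x,b)-\epsilon$$
*for all $x\in\mathcal X$ and all $b\in[0,H]$.*

**THEOREM 3.2.** *Let Assumption 1 hold and let $\varphi$ be as in (2.1). In time $\mathcal O(T_\alpha)$, MSC yields estimates $\hat C(x)$ and policies $\pi_x$ such that, with probability at least $1-\delta$,*
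$$|\hat C(x)-C^*(x)|\le\epsilon\quad\text{and}\quad C^{\pi_x}(x)\ge C^*(x)-\epsilon$$
*for all $x\in\mathcal X$.*

Rescaling Theorem 3.1 would give a factor $\alpha^{-2}$ here, whereas Theorem 3.2 has $\alpha^{-1}$.

**COROLLARY 3.3.** *For $w_t=\gamma^t$ and $\epsilon\le1$, the guarantees of Theorem 3.1 (for $b\in[0,\beta]$) and Theorem 3.2 are attained in time $\tilde{\mathcal O}(n\beta^3/\epsilon^2)$ and $\tilde{\mathcal O}(n\beta^3/(\alpha\epsilon^2))$, respectively.*

**COROLLARY 3.4.** *In Theorems 3.1 and 3.2, select one of the returned policies for each initial state. Within the same time bound and with probability at least $1-\delta$, their return distributions can be estimated to 1-Wasserstein distance $\epsilon$ and Cramér distance $\epsilon/\sqrt H$.*

These running times are optimal up to logarithms, even if only samples are counted.

**THEOREM 3.5.** *Let $|\mathcal X|\ge2$, let the weights be summable with $w_T\ge1/2$ for some integer $T\ge1$, and let $\epsilon\le T/96$. Suppose that on every process an algorithm estimates the optimal CVaR at level $\alpha$ to within $\epsilon$ at all states, with probability at least $3/4$. Then on some process its expected number of samples is at least*
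$$\frac{nT^3}{2\cdot10^4\,\alpha\epsilon^2}.$$

One may take $T=H-1$ in the undiscounted case and $T=\lfloor\beta/2\rfloor$ in the discounted case. The level $\alpha=1$ is the expected return, so the lower bound also applies to Theorem 3.1.

The idea of the analysis is as follows. A correction at scale $h\ge1$ is shared by $h^2/\zeta$ cells, because the table has two dimensions. Its variance, summed over all $H$ steps of a good trajectory, turns out to be of order $h^2$ rather than $Hh^2$. These two powers of $h$ cancel, so the same $K$ suffices at every level.

## 4. Analysis.

Until the end of Step 4, $u$ is any normalised utility. Define the exact update of the computed table and its error by
$$q(x,a,g):=\mathbb E_{x,a}[F(g;\cdot)],\qquad e:=Q-q .$$
The error vanishes on non-interior cells. The optimal value with rounded rewards is
$$V^\circ(x,t,b):=\sup_\pi\mathbb E^\pi_x\Big[u\Big(b+\sum_{i<H}\rho_{t+i}(R_i)\Big)\Big].$$
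We say that the table is *stable from $t$* if $|V-V^\circ|\le1$ at all states and all cells of time at least $t$. It is always stable from $H$.

All shifts lie in the cone
$$\mathcal C:=\{(s,c)\in\mathbb N_0\times\mathcal Z: c\ge2s\},$$
which is closed under addition.

**4.1. Step 1: Stability.** Shifting time by $s$ changes the accumulated reward only by $\mathcal O(s)$. Indeed, for a starting time $t$, rewards $r_j\in[0,1]$ and $0\le i\le H$,
$$\kappa_i^s:=\sum_{j<i}\big(\rho_{t+j}(r_j)-\rho_{t+s+j}(r_j)\big)\in[0,2s]\cap\mathcal Z. \tag{4.1}$$
This is trivial for $s=0$. For $s\ge1$, each summand is nonnegative, and the sum is at most $\sum_j(w_{t+j}-w_{t+s+j})+H\zeta\le s+1$.

Write
$$f_\ell(g;\omega):=\frac1{|\mathcal S_\ell|}\sum_{p\in\mathcal S_\ell}\big(F(g;\omega)-F(g+p;\omega)\big).$$

**LEMMA 4.1.** *If the table is stable from $t$, then*
$$|V(x,t+s,b')-V(x,t,b)|\le2c \tag{4.2}$$
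*for all $(s,c)\in\mathcal C$ and all atoms $b\le b'\le b+c$. If the table is stable from $t+1$, then $|f_\ell(g;\cdot)|\le6h_\ell$ for every cell $g$ of time at least $t$.*

*Proof.* By (3.3), $V$ is 1-Lipschitz in the atom, which settles the case $s=0$. Let $s\ge1$. Under a common policy, the arguments of $u$ in $V^\circ(x,t+s,b')$ and $V^\circ(x,t,b)$ differ by $b'-b-\kappa^s_H\in[-c,c]$. The two values of $V^\circ$ therefore differ by at most $c$. The two values of $V$ differ by at most $c+2\le2c$.

For $p=(s,c)\in\mathcal S_\ell$, the targets $F(g+p;\omega)$ and $F(g;\omega)$ evaluate $V$ at times that differ by $s$ and at atoms that differ by $c-\kappa_1^s\in[0,c]$. Since $c\le3h_\ell$, the second claim follows from the first. ∎

**4.2. Step 2: Error Martingale.** For every $\ell\ge0$, let $\bar h_\ell:=\max(h_\ell,1)$ and
$$\mathcal P_\ell:=\{(s,2s+c): s\in\mathbb N_0,\ c\in\mathcal Z,\ s<h_\ell,\ c<h_\ell\}\subseteq\mathcal C .$$
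Then $\mathcal P_0=\{0\}$ and $|\mathcal P_\ell|=h_\ell\bar h_\ell/\zeta$. We have $\mathcal P_\ell+\mathcal S_\ell\subseteq\mathcal P_{\ell+1}$ for $\ell\le L$. For $\ell<L$, addition is a bijection from $\mathcal P_\ell\times\mathcal S_\ell$ onto $\mathcal P_{\ell+1}$. Define
$$\sigma_\ell^2(x,a,g):=\frac1{|\mathcal P_\ell|}\sum_{p\in\mathcal P_\ell}\operatorname{Var}_{x,a}[f_\ell(g+p;\cdot)].$$

**LEMMA 4.2.** *With probability at least $1-\delta$, the following holds for all $(x,a)$ and all cells $g=(t,b)$. If the table is stable from $t+1$, then*
$$|e(x,a,g)|\le\lambda\sum_{\ell=0}^L\Big(\frac{\sigma^2_\ell(x,a,g)}{h_\ell\bar h_\ell}+\frac\alpha H\Big)\le\theta. \tag{4.3}$$

*Proof.* Fix $(x,a)$ and omit it from the notation. For an interior cell $g$, let $\xi_\ell(g)$ be the average of $f_\ell(g;\omega_k)-\mathbb E_{x,a}[f_\ell(g;\cdot)]$ over the $K$ samples in (3.2). Put $\xi_\ell(g):=0$ on the other cells. Then on all cells
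$$(U_\ell-q)(g)=\xi_\ell(g)+\frac1{|\mathcal S_\ell|}\sum_{p\in\mathcal S_\ell}(U_{\ell+1}-q)(g+p),$$
and the sum vanishes for $\ell=L$. Unrolling the recursion gives
$$(U_0-q)(g)=\sum_{\ell=0}^L\frac1{|\mathcal P_\ell|}\sum_{p\in\mathcal P_\ell}\xi_\ell(g+p). \tag{4.4}$$
Since $q\le0$, we have $|e|\le|U_0-q|$.

Fix $\ell$ and an interior cell $g$. List the samples that enter the $\ell$th term of (4.4) in the order in which they are drawn. To a sample $\omega$ drawn for a cell $g'$ of time $t'$, assign the variable
$$\chi:=\mathbb 1\{\text{stable from }t'+1\}\,\big(f_\ell(g';\omega)-\mathbb E_{x,a}[f_\ell(g';\cdot)]\big).$$
The indicator and the function $f_\ell(g';\cdot)$ are determined before stage $t'$ begins. Hence these variables are martingale differences. They are bounded by $12h_\ell$ by Lemma 4.1, and their conditional variances $v$ satisfy $\sum v\le K|\mathcal P_\ell|\sigma_\ell^2(g)$.

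We use Freedman's exponential argument [12]. Put $\lambda_\ell:=\lambda/(h_\ell\bar h_\ell)$, so that $12h_\ell\lambda_\ell\le1$. As $\exp(y)\le1+y+y^2$ for $|y|\le1$, the variables $\exp(\pm\lambda_\ell\sum\chi-\lambda_\ell^2\sum v)$ have mean at most one. By Markov's inequality, with probability at least $1-2\exp(-\iota)$,
$$\frac{|\sum\chi|}{K|\mathcal P_\ell|}\le\lambda_\ell\sigma^2_\ell(g)+\frac{\iota}{\lambda_\ell K|\mathcal P_\ell|}=\lambda_\ell\sigma_\ell^2(g)+\frac{\iota\zeta}{\lambda K}\le\lambda_\ell\sigma_\ell^2(g)+\frac{\lambda\alpha}H .$$
Take a union bound over the $nHN(L+1)$ choices of $(x,a,g,\ell)$.

If the table is stable from $t+1$, all the indicators equal one, which proves the first inequality in (4.3). In that case $\sigma_\ell^2\le36h_\ell^2$, so the middle expression is at most $37\lambda(L+1)\le\theta$. ∎

From now on we fix tables for which the conclusion of Lemma 4.2 holds. All remaining expectations refer to fresh trajectories of the true process.

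**4.3. Step 3: Error Propagation.** We interpret the variable $y$ in (3.3) as an additional control, which moves the atom at a cost equal to the distance moved.

A *run* from $(x,g)$, where $g=(t,b)$, starts at $(X_0,B_0)=(x,b)$ and makes $H$ steps. At step $i$, it chooses an action $A_i$ and a bounded random atom $Y_i$. These choices may depend on $X_0,R_0,\dots,R_{i-1},X_i$ and on an independent random seed. Then $\omega_i=(R_i,X_{i+1})$ is drawn from $(X_i,A_i)$, and
$$B_{i+1}:=Y_i+\rho_{t+i}(R_i).$$
We write $\mathbb E_i$ and $\operatorname{Var}_i$ for conditioning on everything that precedes $\omega_i$. Put
$$g_i:=(t+i,Y_i),\qquad V_i:=V(X_i,t+i,B_i),\qquad e_i:=e(X_i,A_i,g_i),$$
$$\Gamma_i:=V_i+|Y_i-B_i|-Q(X_i,A_i,g_i).$$
By (3.3), $\Gamma_i\ge0$. The *gap* and the *error* of the run are
$$G:=\mathbb E\sum_{i<H}\Gamma_i,\qquad E:=\mathbb E\sum_{i<H}|e_i| .$$
Both are finite. Since $V_{i+1}=F(g_i;\omega_i)$, we have
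$$\mathbb E_i[V_{i+1}]-V_i=|Y_i-B_i|-\Gamma_i-e_i,\qquad V_H=u(B_H). \tag{4.5}$$

**LEMMA 4.3.** *Suppose that every run from $(x,g)$, $g=(t,b)$, satisfies $E\le\epsilon'+G$. Let $\pi$ be the greedy policy started at $g$. Then*
$$V(x,g)-\epsilon'\le\mathbb E^\pi_x\Big[u\Big(b+\sum_{i<H}\rho_{t+i}(R_i)\Big)\Big]\le V^\circ(x,g)\le V(x,g)+\epsilon'.$$

*Proof.* Summing (4.5) gives
$$\mathbb E\Big[u(B_H)-\sum_i|Y_i-B_i|\Big]=V(x,g)-G-\mathbb E\sum_ie_i .$$
As $u$ is 1-Lipschitz, the left-hand side is at most $\mathbb E[u(b+\sum_i\rho_{t+i}(R_i))]$. Equality holds if $Y_i=B_i$ for all $i$.

The greedy run has $G=0$, which gives the first inequality. The second is the definition of $V^\circ$. For the third, regard an arbitrary policy as a run with $Y_i=B_i$ and use $E-G\le\epsilon'$. ∎

**4.4. Step 4: Total Variance at Every Scale.** Fix a slope $\tau\in[\alpha,2]$ and define
$$\Psi_\tau(x,g):=\sup_{(s,c)\in\mathcal C}\big(V(x,g+(s,c))-V(x,g)-\tau c\big).$$
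This number is nonnegative, and it is finite because $V$ is bounded. The *slack* of a run from $(x,g)$ is
$$M_\tau:=\Psi_\tau(x,g)+G .$$
Theorem 3.1 uses only $\tau=2$. Smaller slopes are needed in Section 5.

The next lemma improves a weak error bound to a strong one.

**LEMMA 4.4.** *Assume that $\tau\ge1$ or that $u$ is nondecreasing. Suppose that the table is stable from $t_0$ and that every run starting at a time $t\ge t_0$ satisfies*
$$E\le\tfrac12(\tau+M_\tau). \tag{4.6}$$
*Then every such run satisfies*
$$\mathbb E\sum_{i<H}\sigma_\ell^2(X_i,A_i,g_i)\le(C_0-1)\,h_\ell\bar h_\ell\,(\tau+M_\tau)\qquad(0\le\ell\le L) \tag{4.7}$$
*and*
$$E\le\theta(\tau+M_\tau). \tag{4.8}$$

*Proof.* Fix a run from $(x,g)$, where $g=(t,b)$ and $t\ge t_0$. We drop the index $\tau$.

*(a) Shadow runs.* For $(s,c)\in\mathcal C$, define a second run from $(x,g+(s,c))$. It has the same states, actions and rewards, and its atoms are
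$$B_i':=B_i+c-\kappa_i^s,\qquad Y_i':=Y_i+c-\kappa_i^s .$$
Here $\kappa_i^s$ is given by (4.1) with the rewards $R_j$. Since $0\le c-\kappa_i^s\le c$ and $B'_{i+1}=Y_i'+\rho_{t+s+i}(R_i)$, this is a valid run. We call it the *shadow* and mark its quantities with primes.

Let $\Delta_i:=V_i'-V_i$. By (4.2), $|\Delta_i|\le2c$. The two runs move their atoms by the same amounts, so (4.5) gives
$$\mathbb E_i[\Delta_{i+1}]-\Delta_i=\Gamma_i+e_i-\Gamma_i'-e_i'\le\Gamma_i+|e_i|+|e_i'|. \tag{4.9}$$

Since $\mathcal C$ is closed under addition, the definition of $\Psi$ gives $\Delta_0+\Psi'\le\Psi+\tau c$. Moreover,
$$\Delta_H=u(B_H+c-\kappa_H^s)-u(B_H)\ge-\tau c .$$
This follows from the Lipschitz property if $\tau\ge1$, and from monotonicity otherwise. Therefore
$$\Delta_0-\Delta_H\le\Psi-\Psi'+2\tau c. \tag{4.10}$$

*(b) The shadow has small slack.* Put $W:=M+E+E'+2\tau c$. Summing the equality in (4.9) yields
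$$G'\le G+E+E'+\mathbb E[\Delta_0-\Delta_H].$$
By (4.10), this implies $M'\le W$. Applying (4.6) to both runs, we find
$$W\le M+\tfrac12(\tau+M)+\tfrac12(\tau+W)+2\tau c .$$
Hence
$$W\le3M+2\tau+4\tau c\le4(1+c)(\tau+M). \tag{4.11}$$

*(c) Total variance for one shadow.* Let $D_i:=2c-\Delta_i\in[0,4c]$. Then
$$\mathbb E\sum_{i<H}\operatorname{Var}_i[\Delta_{i+1}]=\mathbb E[D_H^2-D_0^2]+\mathbb E\sum_{i<H}\big(D_i^2-(\mathbb E_i[D_{i+1}])^2\big).$$
For $y,z\in[0,4c]$ we have $y^2-z^2\le8c\,(y-z)^+$. The first term is thus at most $8c(\Psi+2\tau c)$ by (4.10). The second is at most $8c(G+E+E')$ by (4.9). Their sum is at most $8cW$.

For $p\in\mathbb N_0\times\mathcal Z$, write
$$v_i(p):=\operatorname{Var}_{X_i,A_i}\big[F(g_i+p;\cdot)-F(g_i;\cdot)\big].$$
Then $\operatorname{Var}_i[\Delta_{i+1}]=v_i(s,c-\kappa_i^s)$. With (4.11), we obtain
$$\mathbb E\sum_{i<H}v_i(s,c-\kappa_i^s)\le32\,c(1+c)(\tau+M)\qquad\text{for all }(s,c)\in\mathcal C. \tag{4.12}$$

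*(d) Covering a level by shadows.* By convexity of the variance and the inequality $\operatorname{Var}[A-B]\le2\operatorname{Var}[A]+2\operatorname{Var}[B]$,
$$\operatorname{Var}_{X_i,A_i}[f_\ell(g_i+p;\cdot)]\le2v_i(p)+\frac2{|\mathcal S_\ell|}\sum_{p'\in\mathcal S_\ell}v_i(p+p').$$
Averaging over $p\in\mathcal P_\ell$ gives
$$\sigma_\ell^2(X_i,A_i,g_i)\le\frac4{|\mathcal P_\ell|}\sum_{p\in\mathcal P_{\ell+1}}v_i(p).$$

The offset of a shadow drifts randomly, but all shadows with the same $s$ drift by the same amount. The map $(s,d)\mapsto(s,d+\kappa_i^s)$ is therefore injective. It sends $\mathcal P_{\ell+1}$ into $\mathcal P_{\ell+3}$, because $0\le\kappa_i^s\le2s<4h_\ell$ on $\mathcal P_{\ell+1}$. Thus, on every trajectory,
$$\sum_{p\in\mathcal P_{\ell+1}}v_i(p)\le\sum_{(s,c)\in\mathcal P_{\ell+3}}v_i(s,c-\kappa_i^s).$$

We have $|\mathcal P_{\ell+3}|\le64|\mathcal P_\ell|$. On $\mathcal P_{\ell+3}$ we also have $c\le24h_\ell$ and $1+c\le25\bar h_\ell$. Summing over $i$ and applying (4.12) proves (4.7), since $4\cdot64\cdot32\cdot24\cdot25\le C_0-1$.

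Finally, sum the first inequality of (4.3) along the run. Using (4.7) and $\alpha\le\tau$, we get
$$E\le\lambda(L+1)\big((C_0-1)(\tau+M)+\alpha\big)\le\theta(\tau+M). \qquad∎$$

**4.5. Step 5: Concluding the Proof of Theorem 3.1.** The hypotheses of Lemma 4.4 are verified by backward induction.

**LEMMA 4.5.** *For any normalised utility, the table is stable from $0$, and every run satisfies $E\le\theta(2+G)$.*

*Proof.* We show for $t=H,\dots,0$ that the table is stable from $t$ and that the bound holds for all runs starting at a time at least $t$. For $t=H$, both statements are immediate.

Assume them for $t+1$, and consider a run starting at time $t$. By (4.3), $|e_0|\le\theta$. Conditionally on the seed and the first transition, the remaining steps form a run starting at time $t+1$, once we append a final step with $Y=B$. The appended step has zero gap and zero error. Therefore
$$E\le\theta+\theta(2+G)\le\tfrac12(2+G).$$

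Lemma 4.3 with $\epsilon'=1$ shows that the table is stable from $t$. By (4.2), $\Psi_2=0$ at all times at least $t$, so $M_2=G$ there. Lemma 4.4 with $\tau=2$ and $t_0=t$ completes the induction step. ∎

*Proof of Theorem 3.1.* Only the values of $u$ on $[0,2H]$ enter the objective. Redefine $u$ to have slope one on $[2H,4H]$ and to be constant afterwards. It then attains its maximum over $[0,\infty)$ at $4H$. Subtracting this maximum gives a normalised utility and shifts all objective values by a known constant. Run MSC with this utility and $\alpha=1$.

Given $b\in[0,H]$, let $b_0$ be the largest atom not exceeding $b$. Put $\hat J(x,b):=V(x,0,b_0)$, and let $\pi_{x,b}$ be the greedy policy started at $(0,b_0)$. By Lemma 4.5, Lemma 4.3 applies with $\epsilon'=2\theta$. Moreover,
$$0\le b+Z-\Big(b_0+\sum_{i<H}\rho_i(R_i)\Big)\le(H+1)\zeta\le2\alpha\theta. \tag{4.13}$$
Consequently,
$$\hat J(x,b)-4\theta\le J^{\pi_{x,b}}(x,b)\le J^*(x,b)\le\hat J(x,b)+4\theta .$$
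Since $8\theta=\epsilon$, the theorem follows. ∎

## 5. Risk Measures.

Near an optimal threshold $y$ in (2.1), the relevant variances carry a factor $\alpha$. This effect is behind the regret bounds in [9, 24]. Here it is needed for the differences at every scale, and we obtain it by lowering the slope in Lemma 4.4.

**LEMMA 5.1.** *If the normalised utility is nondecreasing, then every run satisfies $E\le\theta(\alpha+M_\alpha)$.*

*Proof.* By Lemma 4.5, the table is stable from $0$ and (4.8) holds for $\tau=2$. Suppose that (4.8) holds for all runs at some slope $\tau$, and put $\tau':=\max(\tau/2,\alpha)$. Since $\Psi_\tau\le\Psi_{\tau'}$, every run satisfies
$$E\le2\theta(\tau'+M_{\tau'})\le\tfrac12(\tau'+M_{\tau'}).$$
Lemma 4.4 gives (4.8) at slope $\tau'$. After finitely many steps we reach $\alpha$. ∎

*Proof of Theorem 3.2.* The slopes of $\varphi$ are at least one on the negative axis and at most one on the positive axis. Since $Z\in[0,H]$, the supremum in (2.1) is attained at some $y\in[0,H]$. Run MSC with the nondecreasing normalised utility
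$$u(z):=\alpha\big(\varphi(\min(z,2H)-H)-\varphi(H)\big).$$
The substitution $b=H-y$ gives
$$\alpha\big(C^\pi(x)-H-\varphi(H)\big)=\sup_{b\ge0}\big(\mathbb E^\pi_x[u(b+Z)]-\alpha b\big). \tag{5.1}$$
Indeed, the truncation at $2H$ has no effect for $b\le H$, and it can only decrease the expression for $b>H$.

Fix $x$ and define
$$\Phi(t,b):=V(x,t,b)-\alpha b,\qquad\bar\Phi:=\max_g\Phi(g),\qquad\Phi^\circ:=\max_{b\in\mathcal Z}\big(V^\circ(x,0,b)-\alpha b\big).$$
The maxima exist because $V$ and $V^\circ$ are bounded and do not depend on $t$ for $t\ge H$. We have $\Psi_\alpha(x,g)\le\bar\Phi-\Phi(g)$. By Lemma 5.1, Lemma 4.3 applies at every cell $g$ with
$$\epsilon'(g):=\theta\big(\alpha+\bar\Phi-\Phi(g)\big).$$
We use it at three cells.

First, take a maximiser of $\Phi$. Since $u$ is nondecreasing and $\rho_{t+i}\le\rho_i$, we have $V^\circ(x,t,b)\le V^\circ(x,0,b)$. Hence
$$\bar\Phi\le\Phi^\circ+\theta\alpha. \tag{5.2}$$

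Second, take the cell $(0,b^\circ)$, where $b^\circ$ attains $\Phi^\circ$. With $d:=\bar\Phi-\Phi(0,b^\circ)\ge0$, we get
$$\Phi^\circ\le\bar\Phi-d+\theta(\alpha+d).$$
This implies $\Phi^\circ\le\bar\Phi+\theta\alpha$. Together with (5.2), it also gives $(1-\theta)d\le2\theta\alpha$, so $d\le3\theta\alpha$.

Third, let $\hat b$ maximise $\Phi(0,\cdot)$. It can be found by scanning the atoms up to $4H$. Then
$$\bar\Phi-\Phi(0,\hat b)\le3\theta\alpha,\qquad\Phi^\circ\le\Phi(0,\hat b)+4\theta\alpha,\qquad\epsilon'(0,\hat b)\le2\theta\alpha .$$
Let $\pi_x$ be the greedy policy started at $(0,\hat b)$, and put
$$\hat C(x):=H+\varphi(H)+\Phi(0,\hat b)/\alpha .$$
Since $Z\ge\sum_i\rho_i(R_i)$, Lemma 4.3 and (5.1) give $C^{\pi_x}(x)\ge\hat C(x)-2\theta$.

The rounding estimate (4.13) holds for every $b\ge0$. For any policy, the right-hand side of (5.1) is therefore at most $\Phi^\circ+2\theta\alpha$. Altogether,
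$$\hat C(x)-2\theta\le C^{\pi_x}(x)\le C^*(x)\le\hat C(x)+6\theta. \qquad∎$$

*Proof of Corollary 3.3.* Let $H$ be the least power of two with $H\ge\beta\log(4\beta/\epsilon)$. Discarding the rewards from time $H$ on changes every return by at most $\beta\gamma^H\le\epsilon/4$. It therefore changes both objectives by at most $\epsilon/4$. For (2.1), this holds because the objective is monotone in $Z$ and commutes with adding constants. Apply the theorems with accuracy $\epsilon/2$, and let the policies act arbitrarily from time $H$ on. ∎

*Proof of Corollary 3.4.* From each state, simulate $m:=\lceil H^2\epsilon^{-2}\log(2|\mathcal X|/\delta)\rceil$ trajectories, and output the empirical distribution of their returns. This takes time $\mathcal O(|\mathcal X|mH)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the uniform error of an empirical distribution function exceeds $s$ with probability at most $2\exp(-2ms^2)$. With probability at least $1-\delta$, all these errors are thus at most $\epsilon/H$. The two distances are the $L^1$ and $L^2$ norms of the error on $[0,H]$, which gives the claim. ∎

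## 6. Lower Bound.

We adapt the self-loop construction of [2], scaling the exit probability by $\alpha$.

*Proof of Theorem 3.5.* One state is absorbing and gives reward zero. In every other state $x$, action $a$ gives reward one. It leads to the absorbing state with probability $p(x,a)$ and back to $x$ otherwise.

Always playing an action that attains $p:=\min_ap(x,a)$ makes the return stochastically largest, so it is optimal. For $Z\ge0$, formula (2.1) shows that the CVaR equals $\alpha^{-1}\int_0^\infty(\alpha-\mathbb P(Z\le z))^+\,dz$. The optimal value at $x$ is therefore
$$C(p)=\frac1\alpha\sum_{t\ge0}w_t\big(\alpha-1+(1-p)^t\big)^+ .$$

Put
$$p_0:=\frac\alpha{2T},\qquad p_1:=p_0-\frac{24\alpha\epsilon}{T^2}\ge\frac{\alpha}{4T}.$$
For $p\le p_0$ and $t\le T$, we have $(1-p)^t\ge1-\alpha/2\ge1/2$. The $t$th term of $C$ is then positive, and its derivative is at most $-t/(4\alpha)$. All other terms are nonincreasing in $p$. Thus
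$$C(p_1)-C(p_0)\ge\frac{T^2}{8\alpha}(p_0-p_1)=3\epsilon .$$

In the base process, all exit probabilities equal $p_0$. Fix a pair $(x,a)$ outside the absorbing state, and consider the alternative in which only $p(x,a)$ is changed to $p_1$. The event that the estimate at $x$ lies within $\epsilon$ of $C(p_0)$ has probability at least $3/4$ in the base process and at most $1/4$ in the alternative.

Let $\operatorname{kl}$ denote the relative entropy of Bernoulli laws, and let $m_{x,a}$ be the expected number of samples from $(x,a)$ in the base process. The change-of-measure inequality [15, Lemma 1] states that $m_{x,a}\operatorname{kl}(p_0,p_1)$ is at least the value of $\operatorname{kl}$ at the two probabilities of any event determined by the output. Hence
$$m_{x,a}\operatorname{kl}(p_0,p_1)\ge\operatorname{kl}(3/4,1/4)\ge\tfrac12 .$$
On the other hand,
$$\operatorname{kl}(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{4608\,\alpha\epsilon^2}{T^3}.$$
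There are at least $n/2$ such pairs, and summing over them proves the theorem. ∎

## 7. Conclusions.

With a generative model, optimising a Lipschitz utility of the return has the same worst-case running time as optimising its mean, up to logarithms. For CVaR the cost rises by a factor $1/\alpha$, which is necessary even with unlimited computation. The observation of [7] that distributional information requires essentially no additional samples thus extends to computation, and to control with these objectives.

The bounds are optimal for $\epsilon\le1$, as in [23]; larger errors are not treated. The tables occupy $\mathcal O(nHNL)$ words, so the additional memory of distributional methods remains. The constants have not been optimised, and no claim about practical performance is made.

## REFERENCES

[1] M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen, *Speedy Q-learning*, in Advances in Neural Information Processing Systems 24, 2011, pp. 2411–2419.

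[2] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013), pp. 325–349.

[3] N. Bäuerle and J. Ott, *Markov decision processes with average-value-at-risk criteria*, Math. Methods Oper. Res., 74 (2011), pp. 361–379.

[4] N. Bäuerle and U. Rieder, *More risk-sensitive Markov decision processes*, Math. Oper. Res., 39 (2014), pp. 105–120.

[5] M. G. Bellemare, W. Dabney, and R. Munos, *A distributional perspective on reinforcement learning*, in Proceedings of ICML, 2017, pp. 449–458.

[6] A. Ben-Tal and M. Teboulle, *An old-new concept of convex risk measures: The optimized certainty equivalent*, Math. Finance, 17 (2007), pp. 449–476.

[7] M. Böck and C. Heitzinger, *Speedy categorical distributional reinforcement learning and complexity analysis*, SIAM J. Math. Data Sci., 4 (2022), pp. 675–693.

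[8] C. Chávez and Y. Li, *Sample complexity for Markov decision processes and stochastic optimal control with static risk measures*, arXiv:2604.04795, 2026.

[9] Y. Chen, *Continuity-free near-minimax leading-order regret for CVaR-UCBVI*, arXiv:2608.28960, 2026.

[10] Z. Chen, C. Lu, and Z. Zhang, *Optimal model-free sample complexity for time-homogeneous MDPs*, arXiv:2612.20059, 2026.

[11] R. R. Coifman and D. L. Donoho, *Translation-invariant de-noising*, in Wavelets and Statistics, Springer, 1995, pp. 125–150.

[12] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975), pp. 100–118.

[13] S. Heinrich, *Multilevel Monte Carlo methods*, in Large-Scale Scientific Computing, Springer, 2001, pp. 58–67.

[14] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, *Truncated variance reduced value iteration*, arXiv:2405.12952, 2024.

[15] E. Kaufmann, O. Cappé, and A. Garivier, *On the complexity of best-arm identification in multi-armed bandit models*, J. Mach. Learn. Res., 17 (2016), pp. 1–42.

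[16] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., 18 (1990), pp. 1269–1283.

[17] M. Meunier, C. Reisinger, and Y. Zhang, *Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo*, arXiv:2503.21224, 2025.

[18] A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage, *Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity*, arXiv:2602.03778, 2026.

[19] Y. Peng, L. Zhang, and Z. Zhang, *Statistical efficiency of distributional temporal difference learning*, in Advances in Neural Information Processing Systems 37, 2024.

[20] B. Á. Pires et al., *Optimizing return distributions with distributional dynamic programming*, arXiv:2501.13028, 2025.

[21] R. T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, J. Risk, 2 (2000), pp. 21–41.

[22] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney, *Near-minimax-optimal distributional reinforcement learning with a generative model*, in Advances in Neural Information Processing Systems 37, 2024.

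[23] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, *Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model*, arXiv:1806.01492, 2018.

[24] K. Wang, N. Kallus, and W. Sun, *Near-minimax-optimal risk-sensitive reinforcement learning with CVaR*, arXiv:2302.03201, 2023.

[25] Z. Wu and R. Xu, *Risk-sensitive Markov decision process and learning under general utility functions*, arXiv:2311.13589, 2023.
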